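\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[title]{appendix}

\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{proposition}{{\sc Proposition}}
\def\eproof{\hbox{\hskip3pt\vrule width4pt height8pt depth1.5pt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bow}{\mathrm{Bow}}
\newcommand{\Ter}{\mathrm{Ter}}
\allowdisplaybreaks

\begin{document}

\title{Pruning the Grapevine: How Far Limits on Breadth Can Substitute for a Limit on Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When relayed messages mutate asymmetrically, those that travel more than some distance $T$ are mostly false in one state of the world. Jackson, Malladi and McAdams propose that a platform unable to track distance should cap the number of people to whom users can forward. We determine how much this proposal can be improved by any static policy that throttles links without seeing a message's content or history. We work on large random directed networks of degree $k$, with transmission probability $p$ and $pk\geq 1$. Mutations are rare, so that $T$ is large, and messages can live for at least $T^2$ relays. A uniform cap gives the average user an expected surplus of true over false messages of order $T$, while a depth cap gives about $(pk)^T$. The best history-blind policy has a phase transition at $kp^2=1$. Above it the surplus is $(p\sqrt{k})^{T+o(T)}$, which is attained by changing the caps of a vanishing fraction of users. Below it the surplus is polynomial in $T$. If $k$ is large enough given $pk$, its order is exactly $T^{\lfloor pk\rfloor}$, so for $pk<2$ the uniform cap is optimal up to a constant factor. We also obtain a sharp exponential threshold for how rare sources can be before users who see only message counts, and are unsure of the mutation rates, stop learning.
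\end{abstract}

\newpage

\section{Introduction}

On most questions few people have first-hand knowledge, and everyone else hears from them through intermediaries. A messaging platform therefore wants messages to travel far enough to connect its users to informed sources, but not so far that retelling has garbled them. Stopping each message after a fixed number of relays would do this. To count relays, however, the platform must recognize an outgoing message as a version of an incoming one, and encryption or paraphrase can prevent that. How much does a platform lose by being unable to count relays? What is the best that it can do instead?

\citet{jmm2020}, henceforth JMM, offer a model in which to ask this. Each user has $k$ incoming and $k$ outgoing links, a message crosses a link with probability $p$, and it may mutate on the way. When mutation is asymmetric there is a distance $T$ beyond which, in one of the two states, a message is more likely false than true. JMM's platform seeks to deliver as many messages as it can while keeping true ones in the majority. They show that, if depth cannot be capped, the majority can be protected by a common cap on breadth: the number of people to whom a user may forward.

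The two caps deliver very different amounts of information. Under a depth cap a user hears from about $(pk)^T$ potential sources. A common breadth cap works only if it makes cascades die out, and then she hears from on the order of $T$ of them. A common cap is only one of the policies open to a platform that cannot follow messages. The platform can give different users different caps, throttle individual links, and base these choices on the entire network. We call all such static policies \emph{history-blind}. We find the best that they can achieve on large random regular networks, as mutations become rare and $T$ grows.

First, if $kp^2>1$, the common cap can be improved exponentially. The platform keeps a common cap for nearly everyone, exempts a few users, and bars a few others from forwarding. The exempt users form funnels that gather messages at a hub and then spread them out again. Almost every user then gets a surplus of true over false messages of at least $(p\sqrt k)^T$, up to a power of $T$.

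Next, and this is our main result, no history-blind policy has a better growth rate. Being unable to count relays replaces the degree $k$ by $\sqrt k$. Such a platform can keep chains short only by arranging users in something like a hierarchy, so that a message's position stands in for its age. A long hierarchy must be thin almost everywhere, and in a random network messages confined to a small group of users multiply by at most about $p\sqrt k$ per step.

Third, if $kp^2<1\leq kp$, every history-blind policy delivers only a polynomial in $T$. When users have enough contacts, given the reproduction number $pk$, the degree of the polynomial is the integer part of $pk$. In that regime JMM's cap is optimal up to a constant factor if $pk<2$, and is beaten by a power of $T$ if $pk\geq 2$.

Finally, we turn these bounds into a threshold for learning. It applies to users who see how many messages of each kind they receive and who know only a range for the mutation rates. If sources are exponentially rarer than the threshold, then under any history-blind policy almost no user can guarantee to do noticeably better than a coin flip.

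\paragraph{Some Background and Related Work}

The model, the platform's objective, and both benchmark caps are JMM's (their Section 4 and Propositions 2 and 3). The published version, \citet{jmm2022}, studies how depth and breadth affect the expected number of true minus false messages, and we borrow its word \emph{fidelity}. \citet{jmm2026} develop the identification problem facing a Bayesian who is unsure of the mutation rates. The confounding step in our Proposition \ref{prop:learn} is an instance of that problem. \citet{melo2019} study WhatsApp's forwarding limits with data and simulations, and \citet{aos2024} let a platform that seeks engagement choose the sharing network, in a model without mutation. We know of no earlier bound covering all history-blind policies, and of no earlier such policy that beats the order of the common cap on random networks.

Several mathematical ideas that we use have precedents. A stable linear system can amplify greatly before it decays \citep{te2005}, and fan-out architectures have been used for this purpose in neural networks \citep{ghs2008}. \citet{rothblum1975} showed that the index of the leading eigenvalue of a nonnegative matrix is the length of the longest chain of classes attaining it. Our tiered policy builds such a chain, and Lemma \ref{lem:key} can be read as a quantitative counterpart of his theorem, uniform over matrices and dimensions. A square root of the degree also limits the correlations that local algorithms can produce on trees \citep{bsv2015}. Our spectral estimate comes from \citet{bc2019} and \citet{haagerup1979}.

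\section{The Model of Relay and Platform Policies}\label{sec:model}

Fix an integer $k\geq2$, a transmission probability $p\in(0,1]$ with $pk\geq1$, and an asymmetry parameter $\kappa\in[0,1)$.\footnote{If $pk<1$, the volume of messages is bounded in $T$ even with no intervention.}

\paragraph{Messages.} The state is $\omega\in\{0,1\}$. Each user independently originates a Poisson number of messages with mean $r>0$, each equal to $\omega$.\footnote{In JMM each user originates one message with probability $r$. Expected counts are the same, and the Poisson form is used only in Section \ref{sec:learn}.} Each time a message crosses a link, a 0 becomes a 1 with probability $\mu_{01}$ and a 1 becomes a 0 with probability $\mu_{10}$. These rates are known only to lie in $[\kappa\mu,\mu]$, where $0<\mu<1/2$. Let
\[
M=1-(1+\kappa)\mu,\qquad \gamma=\frac{1-\kappa}{2},\qquad g=\log\frac1\gamma,\qquad T=\frac{\log\gamma}{\log M}.
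\]
This $T$ is the depth cap of JMM's Proposition 2, and $T\to\infty$ as $\mu\to0$.

Suppose that messages mutate away from the truth at rate $\nu$ and back at rate $\nu'$. The probability $x_t$ that a message is true after $t$ relays satisfies $x_0=1$ and $x_{t+1}=(1-\nu)x_t+\nu'(1-x_t)$. The right side rises with $x_t$ and $\nu'$ and falls with $\nu$. So the worst case for every $t$ is $(\nu,\nu')=(\mu,\kappa\mu)$. There $x_t=(\kappa+M^t)/(1+\kappa)$, and the probability of being true minus that of being false is
\[
\phi(t)=\frac{M^t-\gamma}{1-\gamma}.
\]
The function $\phi$ is decreasing and lies in $[-1,1]$. Since $M=e^{-g/T}$,
\begin{equation}\label{eq:phi}
\phi(T)=0\qquad\text{and}\qquad \phi(t)\geq \gamma g/T\quad\text{for } t\leq T-1.
\end{equation}

\paragraph{The network.} There are $N$ users, and $A_{uv}$ is the number of links from $u$ to $v$. Except where we say otherwise, $A$ is a sum of $k$ independent uniformly random permutation matrices. As $N$ grows, the network around almost every user looks like the one JMM use: the infinite directed tree $\mathbb T$ with all in-degrees and out-degrees equal to $k$.

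\paragraph{Policies.} A \emph{history-blind policy} gives each link $e$ a number $w_e\in[0,1]$. Every message that a user originates or receives then crosses her outgoing link $e$ with probability $pw_e$. As in JMM, different messages are relayed and mutated independently. The policy may depend on the whole network and on all known parameters. It is fixed over time, and is chosen without knowing who the sources are.

A policy consists of \emph{personal caps} if each user $u$ has a cap $d_u\in[0,k]$ and $w_e=d_u/k$ on her outgoing links. JMM's \emph{uniform cap} is the case $d_u\equiv d$.

A message expires after $H$ relays, where $H$ is any integer with $H\geq T^2$. This keeps all sums finite, and none of our bounds depends on $H$.

\paragraph{Objectives.} Let $B_{uv}$ be the sum of $pw_e$ over links $e$ from $u$ to $v$, so that $0\leq B\leq pA$ entrywise. Let $n_t(v)=\sum_u (B^t)_{uv}$. User $v$ expects $r\,n_t(v)$ messages that have been relayed $t$ times. Her \emph{volume} and \emph{fidelity} are
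\[
V(v)=\sum_{t=1}^H n_t(v),\qquad F(v)=\sum_{t=1}^H n_t(v)\phi(t).
\]
We call her \emph{served} if $F(v)>0$. This says that she expects more true than false messages, in both states and at all admissible mutation rates. We evaluate a policy by
\[
\bar V=\frac1N\sum_{v\text{ served}}V(v)\qquad\text{and}\qquad \bar F=\frac1N\sum_{v}F(v).
\]
The \emph{served volume} $\bar V$ is JMM's objective, relaxed so that the platform may give up on some users at no penalty. The \emph{average fidelity} $\bar F$ charges it for every false message. Always $\bar F\leq\bar V$. We prove upper bounds for $\bar V$ and lower bounds for $\bar F$, so that each holds for both objectives.

We say that a claim holds \emph{for large $T$} if there is a $T_0$ such that, for every $T\geq T_0$ and $H\geq T^2$, it holds with probability tending to one as $N\to\infty$. The number $T_0$ and the positive constants $c,C$ depend only on $p,k,\kappa$ and on any other parameters fixed in the claim.

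\section{Improving on the Uniform Cap}

\subsection{Two Benchmarks}

We first restate the performance of JMM's two caps in these terms.

\begin{lemma}\label{lem:bench}
For large $T$, every uniform cap has $\bar V\leq CT$, and some uniform cap has $\bar F\geq cT$. Stopping messages after $\lfloor T\rfloor-1$ relays, with no other restriction, gives
\[
c\,T^{-1}(pk)^T\leq \bar F\leq \bar V\leq T(pk)^T.
\]
\end{lemma}

The proofs of this and all later results are collected in Appendix \ref{app:proofs}.

\subsection{Exempting a Few Users}

JMM's own instrument does exponentially better once it may vary across users.

\begin{proposition}\label{prop:hubs}
Suppose that $kp^2>1$, and fix a default cap $d$ with $0<pd<1$. For large $T$ there are personal caps with the following properties.
\begin{enumerate}
\item All but a fraction $C/T^2$ of users have cap $d$, and the others have cap $0$ or $k$.
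\item $\bar F\geq T^{-C}(p\sqrt k)^T$.
\item All but a fraction $C/T$ of users have $F(v)\geq T^{-C}(p\sqrt k)^T$ and $F(v)\geq V(v)/(CT)$.
\end{enumerate}
\end{proposition}

To see where the rate comes from, take $a$ slightly below $T/2$ and choose slightly less than a fraction $k^{-a}$ of users at random to be hubs. Lift the cap on everyone within $a$ links upstream or downstream of a hub. Each hub collects from $k^a$ users, and nearly every user is a little more than $a$ links downstream of some hub. A message survives the whole trip with probability about $p^{2a}$, so a typical user hears from about $(kp^2)^a\approx(p\sqrt k)^T$ others.

The danger is that the output of one hub reaches the funnel of another and is amplified again, which would flood the network with old messages. The zero caps prevent this by sealing each funnel off from outside traffic.

\section{The Limits of History-Blind Policies}

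\subsection{The Impossibility of Beating the Square Root}

That construction spends half of a message's journey on distribution, during which no new sources are added. One might hope to avoid this cost with funnels of another shape, with many stages, or by tuning each link to the realized network. None of these improves the growth rate.

\begin{proposition}\label{prop:limit}
Suppose that $kp^2\geq1$, and fix $\eta>0$. For large $T$, every history-blind policy has
\[
\bar V\leq (p\sqrt k)^T e^{\eta T}.
\]
\end{proposition}

So when $kp^2>1$ the optimum under either objective is $(p\sqrt k)^{T+o(T)}$, and the value of being able to count relays is a factor $k^{T/2+o(T)}$.

The proposition follows from a bound that holds on any network. Write $\|\cdot\|$ for the Euclidean operator norm. For a nonnegative matrix $X$ and a set $S$ of users, let $X_S$ agree with $X$ on $S\times S$ and be zero elsewhere, and let $G(X)=\sum_{t\geq0}X^t$.

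\begin{lemma}\label{lem:general}
Fix $q\in(0,p]$, $\delta\in(0,1]$, $\Gamma\geq1$ and an integer $J\geq1$. There are $C$ and $T_0$ such that the following holds for all $T\geq T_0$, $H\geq T^2$ and $N$. If $A$ is any network with $\|A\|\leq k$ and
\begin{equation}\label{eq:small}
\|G(qA_S)\|\leq\Gamma\quad\text{whenever } |S|\leq \frac{N}{J+1},
\end{equation}
then every history-blind policy has $\bar V\leq C\,T^J(p/q)^{(1+\delta)T}$.
\end{lemma}

Condition (\ref{eq:small}) says that no small group could sustain a cascade by itself if the transmission probability were $q$. Random networks satisfy it up to $q=1/\sqrt k$.

\begin{lemma}\label{lem:random}
For each $q\in(0,1/\sqrt k)$ there are $J$ and $\Gamma$, depending only on $q$ and $k$, such that the random network satisfies (\ref{eq:small}) with probability tending to one as $N\to\infty$. Any integer $J\geq1$ with $qk/(J+1)+2q\sqrt k<1$ can be used.
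\end{lemma}

The idea behind Lemma \ref{lem:general} is as follows. The traffic that reaches served users cannot keep growing, or old messages would swamp them. From this we extract a ranking of users such that links back to much earlier ranks are weak. We cut the ranking into $J+1$ equal groups. By (\ref{eq:small}), traffic inside a group multiplies by at most $p/q$ per step. Any further gain comes from circulating near one of the $J$ cuts, and each cut is worth a factor of order $T$ at most.

Some condition on the network is needed. If users sit in a long ring of layers and every link points to the next layer, then blocking the links out of every $\lfloor T\rfloor$-th layer imposes a depth cap. A random network looks the same locally, but has no such layers.

\subsection{The Polynomial Regime}

If $kp^2<1$, then funnels lose more messages than they gather, and we may take $q=p$ in Lemma \ref{lem:general}.

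\begin{proposition}\label{prop:poly}
Suppose that $kp^2<1\leq kp$. There is an integer $J=J(p,k)$ such that, for large $T$:
\begin{enumerate}
\item every history-blind policy has $\bar V\leq CT^J$;
\item some history-blind policy has $\bar F\geq c\,T^{\lfloor pk\rfloor}$.
\end{enumerate}
If moreover
\begin{equation}\label{eq:dense}
\frac{pk}{\lfloor pk\rfloor+1}+2p\sqrt k<1,
\end{equation}
then one can take $J=\lfloor pk\rfloor$, and the optimum under either objective has order $T^{\lfloor pk\rfloor}$.
\end{proposition}

For any given value of $pk$, condition (\ref{eq:dense}) holds once $k$ is large enough. With $k=100$ and $p=0.012$, for example, no policy beats the best uniform cap by more than a constant factor. With $k=400$ and $p=0.0055$ the optimum has order $T^2$.

The policy in part 2 sorts users at random into $\lfloor pk\rfloor$ tiers, and lets messages move only within a tier or up to the next. Each tier is throttled to just below the point at which it would sustain a cascade. In effect the platform runs several copies of JMM's policy in series, and each multiplies the volume by order $T$. Under (\ref{eq:dense}) the population is too small to hold one more copy.

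\section{An Implication: Learning from Rare Sources}\label{sec:learn}

We now pass from expected counts to the probability of guessing the state. A user sees how many 0's and how many 1's she has received, but not the routes that they took. She knows the network, the policy, and every parameter except $\mu_{01}$ and $\mu_{10}$. The \emph{error} of a (possibly randomized) guessing rule is its largest probability of being wrong, over both states and all $\mu_{01},\mu_{10}\in[\kappa\mu,\mu]$.

\begin{proposition}\label{prop:learn}
Fix $\alpha>0$ and $\varepsilon>0$, and let $r=e^{-\alpha T}$. For large $T$:
\begin{enumerate}
\item If $\alpha<\log(p\sqrt k)$, there are personal caps under which following the majority of one's messages has error at most $\varepsilon$, for all but a fraction $\varepsilon$ of users.
\item If $\alpha>\log(p\sqrt k)$, then under every history-blind policy, all but a fraction $\varepsilon$ of users have error at least $\frac12-\varepsilon$ with every guessing rule.
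\end{enumerate}
With a depth cap, the conclusion of part 1 holds for every $\alpha<\log(pk)$.
\end{proposition}

Part 2 does not assume that the platform pursues JMM's objective. A user who is not served cannot distinguish one state from the other state with the mutation bias reversed, and a user who is served is unlikely to hear anything at all. When $kp^2\leq1$, part 2 applies for every $\alpha>0$.

\section{Concluding Remarks}

On random regular networks, limits on breadth are a partial substitute for a limit on depth. If $kp^2>1$, treating a few users differently recovers an exponential amount of information, but always with $\sqrt k$ in place of $k$. If $kp^2<1<kp$, a depth cap delivers an exponential amount and every history-blind policy a polynomial one. For the value $p=0.2$ in JMM's simulations, the dividing line is $k=25$.

These results are asymptotic in $T$, and we have not tried to make the constants small. We have not found the degree of the polynomial when (\ref{eq:dense}) fails, and at $kp^2=1$ we show only that growth is subexponential. Policies that vary over time or react to traffic, and learners who see the routes of their messages, are outside our analysis.

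\begin{appendices}
\section{Proofs}\label{app:proofs}

Inequalities between vectors or matrices are entrywise. We write $\one$ for the all-ones vector, $\one_S$ for the indicator of $S$, $P_S$ for the coordinate projection onto $S$, and $\rho$ for the spectral radius. The weight of a walk is the product of the weights of its steps, so $G(X)_{uv}$ is the total $X$-weight of walks from $u$ to $v$. We use two standard facts about nonnegative matrices. If $0\leq X\leq Y$, then $\|X\|\leq\|Y\|$. If $Xx\leq\beta x$ for a strictly positive vector $x$, then $\rho(X)\leq\beta$.

\subsection{The Upper Bounds}

The main step is the following estimate, whose constant does not depend on $N$.

\begin{lemma}\label{lem:key}
Let $J\geq1$ be an integer, $\Gamma\geq1$ and $0<\varepsilon<1$. Let $X$ be a nonnegative $N\times N$ matrix with $\|X\|\leq k$ and $\rho(X)<1-\varepsilon$, such that $\|G(X_S)\|\leq\Gamma$ whenever $|S|\leq N/(J+1)$. Then $\|G(X)\|\leq C\varepsilon^{-J}$, where $C$ depends only on $k$, $J$ and $\Gamma$.
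\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:key}:}

\emph{Step 1: ranking the users.} Let $Y=X/(1-\varepsilon)$, $x=G(Y)\one$ and $y=G(Y^\top)\one$. These vectors are finite and strictly positive, with $Yx\leq x$ and $Y^\top y\leq y$. Put
\[
h_u=\sqrt{x_u/y_u},\qquad z_u=\sqrt{x_uy_u},\qquad D=\mathrm{diag}(h),\qquad W=D^{-1}YD.
\]
Then $Wz=D^{-1}Yx\leq z$ and $W^\top z=DY^\top y\leq z$. Hence $W^\top Wz\leq z$, and so $\|W\|\leq1$ (this is Schur's test). We have $X=(1-\varepsilon)DWD^{-1}$ and $G(X)=D\,G((1-\varepsilon)W)\,D^{-1}$. So for nonempty sets $S,S'$,
\begin{equation}\label{eq:scale}
\|P_SXP_{S'}\|\leq\frac{\max_S h}{\min_{S'}h},\qquad
\|P_SG(X)P_S\|\leq\frac1\varepsilon\cdot\frac{\max_S h}{\min_S h}.
\end{equation}

\emph{Step 2: cutting the ranking.} Number the users so that $h_1\geq\dots\geq h_N$. Let $\theta_j=h_{\lceil jN/(J+1)\rceil}$ for $1\leq j\leq J$, and let $\theta_0=\infty$ and $\theta_{J+1}=0$. Set
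\[
\Gamma_1=\Gamma\sum_{i=0}^J(k\Gamma)^i,\qquad K=(J+1)\sqrt{2\Gamma_1}.
\]
For $1\leq j\leq J$ define the \emph{band} $Z_j=\{u:\theta_j/K\leq h_u\leq K\theta_j\}$. Bands may overlap. The set $U$ of users in no band is partitioned into the possibly empty sets
\[
U_j=\{u\in U:\theta_{j+1}<h_u<\theta_j\},\qquad 0\leq j\leq J.
\]
By the choice of the $\theta_j$, each has $|U_j|\leq N/(J+1)$.

Write $X_U=\Delta+\Phi+E$, where the three terms collect the blocks $P_{U_i}XP_{U_j}$ with $i=j$, $i<j$ and $i>j$, respectively. The matrix $G(\Delta)$ is block diagonal, so $\|G(\Delta)\|\leq\Gamma$ by hypothesis. A walk using only $\Delta$ and $\Phi$ takes at most $J$ steps of $\Phi$. Therefore
\[
G(\Delta+\Phi)=\sum_{i=0}^J\big(G(\Delta)\Phi\big)^iG(\Delta),\qquad\text{and so}\qquad\|G(\Delta+\Phi)\|\leq\Gamma_1 .
\]
If $i>j$, then $h<\theta_i/K$ on $U_i$ and $h>K\theta_i$ on $U_j$, because both sets avoid $Z_i$. By (\ref{eq:scale}), each block of $E$ has norm at most $K^{-2}$. Thus $\|E\|\leq(J+1)^2K^{-2}=1/(2\Gamma_1)$, and
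\[
\|G(X_U)\|=\Big\|\sum_{i\geq0}\big(G(\Delta+\Phi)E\big)^iG(\Delta+\Phi)\Big\|\leq2\Gamma_1 .
\]

\emph{Step 3: paying for each band once.} Let
\[
Q=I+X+XG(X_U)X,\qquad \Xi=\sum_{j=1}^JP_{Z_j}G(X)P_{Z_j}.
\]
The matrix $Q$ bounds the total weight of walks whose interior vertices all lie in $U$, and $\|Q\|\leq1+k+2k^2\Gamma_1$. The matrix $\Xi$ bounds the total weight of walks that start and end in a common band, and $\|\Xi\|\leq JK^2/\varepsilon$ by (\ref{eq:scale}).

Split an arbitrary walk as in loop erasure. Follow it until it is first in some band, taking the band of lowest index if there are several. Cut it there, and cut it again at its last visit to that band. Repeat, starting the search strictly after that last visit. No band is chosen twice, so the number $i$ of chosen bands is at most $J$. The walk is now an alternating concatenation of $i+1$ pieces counted by $Q$ and $i$ pieces counted by $\Xi$, some possibly of length zero. The pieces determine the walk, and their weights multiply. Hence
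\[
G(X)\leq\sum_{i=0}^JQ(\Xi Q)^i ,
\]
and taking norms proves the lemma.\eproof

\medskip
\noindent{\bf Proof of Lemma \ref{lem:general}:}

Fix a policy and let $S$ be its set of served users. Put $f_t=\one^\top B^t\one_S$, so that $N\bar V=\sum_{t=1}^Hf_t$. Let
\[
m=\lfloor(1+\delta)T\rfloor,\qquad \ell=\lfloor T^2/2\rfloor,\qquad \beta=1+1/T .
\]
For $T\geq6$ we have $m<\ell$ and $m+\ell\leq H$.

\emph{Step 1: short walks carry a fixed share of the served volume.} Summing $F(v)>0$ over $S$ gives $\sum_{t=1}^Hf_t(M^t-\gamma)\geq0$. For $t>m$ we have $M^t\leq\gamma^{1+\delta}$. So $(\gamma-\gamma^{1+\delta})\sum_{t=m+1}^Hf_t\leq\sum_{t=1}^mf_t$, and
\begin{equation}\label{eq:short}
N\bar V\leq C_0\sum_{t=1}^mf_t,\qquad\text{where } C_0=1+\frac1{\gamma-\gamma^{1+\delta}} .
\end{equation}

\emph{Step 2: removing users who feed lasting cascades.} Define
\[
x=\sum_{t=0}^{\ell-1}\beta^{-t}B^t\one_S,\qquad y=\beta^{-\ell}B^\ell\one_S,\qquad \Omega=\{u:Ty_u<x_u\}.
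\]
Then $Bx=\beta(x-\one_S+y)\leq\beta(x+y)$. For $u\in\Omega$ we have $x_u>0$ and $(Bx)_u\leq\beta^2x_u$. Hence $\rho(B_\Omega)\leq\beta^2$.

For $u\notin\Omega$ we have $\sum_{t=0}^m(B^t\one_S)_u\leq\beta^mx_u\leq T\beta^my_u$. So the walks of length at most $m$ that end in $S$ and visit a user outside $\Omega$ have total weight at most
\[
\sum_{s=0}^m\sum_{u\notin\Omega}(\one^\top B^s)_u\,T\beta^my_u
\;\leq\; T\beta^{m-\ell}\sum_{s=0}^mf_{s+\ell}
\;\leq\; T\beta^{m-\ell}N\bar V .
\]
Since $T\beta^{m-\ell}\to0$, we can choose $T_0$ so that $C_0T\beta^{m-\ell}\leq1/2$ for $T\geq T_0$. Then (\ref{eq:short}) gives
\begin{equation}\label{eq:omega}
N\bar V\leq2C_0\sum_{t=1}^m\one^\top (B_\Omega)^t\one .
\end{equation}

\emph{Step 3: applying Lemma \ref{lem:key}.} Let $X=(q/p)\beta^{-4}B_\Omega$. Then $0\leq X\leq qA$, so $\|X\|\leq k$, and (\ref{eq:small}) supplies the hypothesis on small sets. Also $\rho(X)\leq\beta^{-2}<1-1/(T+1)$. Lemma \ref{lem:key} gives $\|G(X)\|\leq C(T+1)^J$. Since $m\leq2T$,
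\[
\sum_{t=1}^m(B_\Omega)^t\leq(\beta^4p/q)^mG(X)\leq e^8(p/q)^{(1+\delta)T}G(X).
\]
Substituting this in (\ref{eq:omega}) and using $\one^\top G(X)\one\leq N\|G(X)\|$ completes the proof.\eproof

\medskip
\noindent{\bf Proof of Lemma \ref{lem:random}:}

Let $\tau_1,\dots,\tau_k$ be the left translations by the generators on $\ell^2$ of the free group of rank $k$. We use two published results.
\begin{itemize}
\item \citet{bc2019}: evaluate a fixed noncommutative polynomial at $k$ independent uniform $N\times N$ permutation matrices, and restrict it to $\one^\perp$. As $N\to\infty$, its norm converges in probability to the norm of the same polynomial evaluated at $\tau_1,\dots,\tau_k$.
\item \citet{haagerup1979}: if a function $f$ on the free group is supported on reduced words of length $L$, then convolution by $f$ has norm at most $(L+1)\|f\|_2$.
\end{itemize}
The operator $(\tau_1+\dots+\tau_k)^L$ is convolution by the indicator of $k^L$ distinct reduced words of length $L$. So its norm is at most $(L+1)k^{L/2}$.

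Let $\Pi=\one\one^\top/N$. Then $A^L=k^L\Pi+A^L(I-\Pi)$, $\|P_S\Pi P_S\|=|S|/N$, and $(A_S)^L\leq P_SA^LP_S$. Hence, for fixed $L$ and $\zeta>0$, with probability tending to one,
\begin{equation}\label{eq:spec}
\|(A_S)^L\|\leq k^L\frac{|S|}{N}+(L+1)k^{L/2}+\zeta\qquad\text{for all } S.
\end{equation}
If $q\sqrt k<1$, take $\zeta=1$, choose $L$ with $(L+2)(q\sqrt k)^L\leq1/4$, and then choose $J\geq1$ with $(qk)^L/(J+1)\leq1/4$. For $|S|\leq N/(J+1)$ this gives $\|(qA_S)^L\|\leq1/2$, and so $\|G(qA_S)\|\leq2\sum_{t<L}(qk)^t$.

For the last claim, take $L=1$ and $\zeta$ small in (\ref{eq:spec}). Then $\|qA_S\|$ is at most a constant below one for all such $S$.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{prop:limit}:}

Choose $q<1/\sqrt k\leq p$ and $\delta\in(0,1]$ with $(p/q)^{1+\delta}\leq p\sqrt k\,e^{\eta/2}$. Lemmas \ref{lem:general} and \ref{lem:random} give $\bar V\leq CT^J(p\sqrt k)^Te^{\eta T/2}$ for all policies at once. For large $T$, $CT^J\leq e^{\eta T/2}$.\eproof

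\subsection{The Constructions}

Both constructions give users independent random labels, and set each $w_e$ from the labels within a bounded distance of $e$. It is enough to analyze them at one vertex of $\mathbb T$, for the following reason.

Fix $T$ and $H$. The cap, volume and fidelity of a user are then bounded functions of her labeled neighborhood of some fixed radius, with distance measured ignoring direction. Exploring that neighborhood reveals a bounded number of values of the permutations and their inverses, and each hits a user already seen with probability $O(1/N)$. So the fraction of users whose neighborhood differs from that in $\mathbb T$ tends to zero in probability. Given the network, each neighborhood meets a bounded number of others, so the population average of any such function has variance $O(1/N)$. These averages therefore converge in probability to the corresponding expectations on $\mathbb T$. With probability tending to one, then, the network admits a labeling that satisfies all of the finitely many bounds derived below, up to a factor of two.

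\medskip
\noindent{\bf Proof of Proposition \ref{prop:hubs}:}

Let $\sigma=pd\in(0,1)$, and note that $d<1/p<k$. Put $b=\lceil3\log_kT\rceil$ and $C_1=1+3\log_k(k/\sigma)$. Let $s$ be the least integer with $s\geq b$ and $\sigma^s\leq T^{-C_1-3}$. Let
\[
a=\Big\lfloor\frac{T-2-s}{2}\Big\rfloor,\qquad \pi=k^{-a}T^{-2},\qquad \Lambda=(kp^2)^a .
\]
Then $2a+1+s\leq T-1$ and $2a=T-O(\log T)$. So for large $T$ we have $\Lambda\geq1$ and $\Lambda\geq T^{-C}(p\sqrt k)^T$.

\emph{The policy.} The \emph{bow-tie} $\Bow(o)$ of a user $o$ consists of $o$, the users who can reach $o$ in at most $a$ links, and the users whom $o$ can reach in at most $a$ links. Her \emph{territory} $\Ter(o)$ consists of $\Bow(o)$ and all users with a link into it. We have $|\Bow(o)|\leq4k^a$, and $u\in\Bow(o)$ if and only if $o\in\Bow(u)$. So a given user lies in $\Ter(o)$ for at most $4(k+1)k^a$ users $o$.

Make each user a \emph{hub} independently with probability $\pi$. A user is
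\begin{itemize}
\item \emph{ordinary}, with cap $d$, if she lies in no hub's territory;
\item \emph{exempt}, with cap $k$, if she lies in exactly one hub's territory and is in that hub's bow-tie;
\item \emph{muted}, with cap $0$, otherwise.
\end{itemize}
The probability of not being ordinary is at most $4(k+1)/T^2$. This gives part 1.

The tree $\mathbb T$ has a height function that rises by one along every link. Relative to $o$, heights lie in $[-a,a]$ on $\Bow(o)$ and are at most $a$ on $\Ter(o)$. The \emph{senders} of a walk are all of its vertices but the last. Fix a user $v$, and write $V(v)=V^-+V^+$, where $V^-$ counts walks of length at most $T-1$.

\emph{Long walks.} A walk of positive weight has no muted sender. If one of its senders is exempt, with hub $o$, then the preceding sender lies in $\Ter(o)$, and so is also exempt with hub $o$. Hence its senders are $i\geq0$ exempt users in one bow-tie followed by $j\geq0$ ordinary users. By heights, $i\leq2a+1$. The weight of the walk is $p^i(\sigma/k)^j$.

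A given directed path with $i\geq1$ vertices lies in $\Bow(o)$ for at most $i+4k^{a-i+1}$ users $o$. Indeed, there are $i$ choices of $o$ on the path. Otherwise, since $\mathbb T$ is a tree, the path lies wholly upstream or wholly downstream of $o$. Then $o$ is at most $a-i+1$ links downstream of its last vertex or upstream of its first.

There are $k^{i+j}$ walks of length $i+j$ ending at $v$. So the expected total weight of walks to $v$ with exactly $j$ ordinary senders is at most
\[
\sigma^j\Big[1+\pi\sum_{i=1}^{2a+1}\big(i(pk)^i+4p^ik^{a+1}\big)\Big]
\leq\sigma^j\Big[1+k\Lambda+\frac{4k}{T}\Big]\leq6k\Lambda\sigma^j .
\]
Here we used $2a+1\leq T$ and $\pi(pk)^i\leq\pi(pk)^{2a+1}\leq k\Lambda/T^2$. A walk of positive weight that is longer than $T-1$ has $j>s$. Therefore, whatever $H$ is,
\begin{equation}\label{eq:long}
\mathbb E\,V^+\leq\frac{6k}{1-\sigma}\,\Lambda\,T^{-C_1-3}.
\end{equation}

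\emph{Short walks.} List the $k^{a+b}$ users exactly $a+b$ links upstream of $v$ in a fixed order. The probability that none is a hub is at most $\exp(-\pi k^{a+b})\leq e^{-T}$. Condition on the event that a particular user $o$ is the first hub on the list. Every other user is then a hub with probability at most $\pi$.

Consider the $k^a$ walks of length $2a+b$ that start $a$ links upstream of $o$, pass through $o$, and end at $v$. Call such a walk \emph{clean} if none of its senders lies in the territory of a hub other than $o$. Each has at most $T$ senders, and so fails to be clean with probability at most $4(k+1)/T$. By Markov's inequality, at least half are clean with probability at least $1-8(k+1)/T$.

On a clean walk the first $2a+1$ senders are exempt. The other $b-1$ are too high to lie in $\Ter(o)$, and so are ordinary. Since $2a+b\leq T-1$, for $T\geq2/p$ we have with probability $1-O(1/T)$
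\begin{equation}\label{eq:clean}
V^-\geq\tfrac12k^ap^{2a+1}(\sigma/k)^{b-1}\geq\Lambda T^{-C_1}.
\end{equation}

\emph{Conclusion.} By (\ref{eq:phi}), $F(v)\geq(\gamma g/T)V^--V^+$. Taking expectations and using (\ref{eq:long}) and (\ref{eq:clean}) gives $\mathbb E F(v)\geq c\Lambda T^{-C_1-1}$ for large $T$. This gives part 2.

By (\ref{eq:long}) and Markov's inequality, $V^+\leq\Lambda T^{-C_1-2}$ with probability $1-O(1/T)$. When this and (\ref{eq:clean}) both hold, $V^+\leq V^-/T^2$. For large $T$ it follows that
\[
F(v)\geq\frac{\gamma g}{2T}V^-\geq\frac{\gamma g}{4T}V(v),
\]
which with (\ref{eq:clean}) gives part 3.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{prop:poly}:}

Part 1, and the choice $J=\lfloor pk\rfloor$ under (\ref{eq:dense}), follow from Lemmas \ref{lem:general} and \ref{lem:random} with $q=p$.

For part 2, let $j$ be any integer with $1\leq j\leq pk$, and let $\lambda=e^{-j/T}$. (This part does not use $kp^2<1$.) Give each user an independent uniform tier in $\{1,\dots,j\}$. Set $w_e=\lambda j/(pk)\leq1$ if $e$ stays in a tier or goes up by one tier, and $w_e=0$ otherwise.

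A walk of length $t$ in $\mathbb T$ has $j^{t+1}$ equally likely tier sequences. Of these, $(j-i)\binom ti$ are permitted and go up exactly $i$ times. So
\[
\mathbb E\,n_t(v)=\lambda^t\psi_t,\qquad\text{where }\psi_t=\frac1j\sum_{i=0}^{j-1}(j-i)\binom ti .
\]
Let $\Psi(y)=\sum_{t\geq1}\psi_ty^t$. Since $\sum_{t\geq0}\binom tiy^t=y^i/(1-y)^{i+1}$, we have $\Psi(y)\sim j^{-1}(1-y)^{-j}$ as $y\uparrow1$. Since $\phi(t)<0$ for $t>H$, extending the sum defining $F(v)$ to infinity can only lower it. Using $\lambda M=e^{-(j+g)/T}$,
\[
\mathbb E F(v)\geq\frac{\Psi(\lambda M)-\gamma\Psi(\lambda)}{1-\gamma}
=\frac{T^j}{j(1-\gamma)}\Big[\frac1{(j+g)^j}-\frac{e^{-g}}{j^j}+o(1)\Big].
\]
The bracket has a positive limit because $(1+g/j)^j<e^g$. Take $j=\lfloor pk\rfloor$.\eproof

\medskip
\noindent{\bf Proof of Lemma \ref{lem:bench}:}

The case $j=1$ of the preceding construction is a uniform cap with $\bar F\geq cT$.

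Under any uniform cap $d>0$, every user has $n_t(v)=y^t$ with $y=pd$. She is served exactly when the average of $M^t$ over $1\leq t\leq H$, with weights $y^t$, exceeds $\gamma$. This average falls as $y$ rises, because weight shifts toward larger $t$. At $y=e^{-\gamma g/T}$ it converges to $\gamma/(1+\gamma)<\gamma$ as $T\to\infty$, uniformly in $H\geq T^2$. So for large $T$ a served user has $y<e^{-\gamma g/T}$, and hence $V(v)\leq T/(\gamma g)$.

Under the depth cap, $V(v)=\sum_{t=1}^{\lfloor T\rfloor-1}(pk)^t$ lies between $(pk)^{T-2}$ and $T(pk)^T$, and $F(v)\geq(\gamma g/T)V(v)$ by (\ref{eq:phi}).\eproof

\subsection{Learning}

\noindent{\bf Proof of Proposition \ref{prop:learn}:}

Discard the users whose neighborhood of radius $H$ is not a tree. They are a vanishing fraction as $N\to\infty$, and do not depend on the policy. For any other user $v$, each original message has at most one route to $v$ of length at most $H$. By Poisson thinning, the numbers of true and false messages that she receives are independent Poisson variables with means $r(V(v)\pm\tilde F)/2$. Here $\tilde F$ is her fidelity computed at the actual state and mutation rates, and $\tilde F\geq F(v)$ by Section \ref{sec:model}.

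\emph{Part 1.} The difference of the two counts has mean $r\tilde F$ and variance $rV(v)$. If $F(v)>0$, Chebyshev's inequality bounds the error of majority rule by $V(v)/(rF(v)^2)$. The hypothesis $0<\alpha<\log(p\sqrt k)$ implies $kp^2>1$, so Proposition \ref{prop:hubs} applies, say with $d=1/2$. For the users in its part 3, the error is at most
\[
C\,T^{C+1}e^{\alpha T}(p\sqrt k)^{-T},
\]
which tends to zero. Under the depth cap of Lemma \ref{lem:bench} the same bound is at most $CT^2e^{\alpha T}(pk)^{-T}$, which proves the last sentence of the proposition.

\emph{Part 2.} Suppose first that $v$ is not served. Take state 1 and $\mu_{10}=\mu$, and raise $\mu_{01}$ from $\kappa\mu$ to $\mu$. Then $\tilde F$ moves continuously from $F(v)\leq0$ to $\sum_tn_t(v)(1-2\mu)^t\geq0$, and so is zero at some admissible rate. There the numbers of 0's and 1's are independent Poisson variables, each with mean $rV(v)/2$. They have the same law in state 0 with the two mutation rates exchanged. So every rule has error at least $1/2$.

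Suppose next that $rV(v)\leq\varepsilon$. Then in both states $v$ receives nothing with probability at least $1-\varepsilon$. In one of the states, her guess after receiving nothing is wrong with probability at least $1/2$. So every rule has error at least $(1-\varepsilon)/2$.

The remaining users are served and have $rV(v)>\varepsilon$, so they make up a fraction at most $r\bar V/\varepsilon$ of the population. This tends to zero as $T\to\infty$, uniformly over policies, by Proposition \ref{prop:limit} if $kp^2\geq1$ and by Proposition \ref{prop:poly} if $kp^2<1$.\eproof

\end{appendices}

\end{document}
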